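# Optimality conditions for censored $l_1$ approximation at degenerate points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Womersley stated linear multiplier conditions as necessary and sufficient for a local minimizer of $F(x)=\sum_{i=1}^m|y_i-\max(z_i,x^Ta_i)|$. They are sufficient, but they can fail at a strict local minimizer when the active vectors are linearly dependent. Local minimality is equivalent to $\rho\le1$, where $\rho$ is the largest ratio of two $l_1$ seminorms. If the active vectors have rank $r$, the linear conditions overestimate $\rho$ by a factor of order $\sqrt r$ in the worst case.

This paper gives new multiplier conditions which reduce the factor to $O\big(\sqrt r\exp(-(\log\log r)^2/20)\big)$. For rational data the multipliers are found deterministically in polynomial time. The same factor is obtained for containment of one centred zonotope in another when both are given by generators. The best published factor for that problem is $O(\sqrt{r/\log r})$, and the improvement exceeds every power of $\log r$. It is also shown that, in the worst case, a system of $N$ inequalities that is linear in the sense of Womersley's loses a factor $\Omega(\sqrt r/\log^{3/2}N)$.

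**Key words.** censored $l_1$ approximation, degeneracy, optimality conditions, zonotope containment, Lewis weights

**AMS subject classifications.** 90C46, 90C26, 68W25

## 1. Introduction

Given $a_i\in\mathbb R^n$ and $y_i,z_i\in\mathbb R$ for $i=1,\dots,m$, consider the problem of recognizing a local minimizer of

$$F(x)=\sum_{i=1}^m|y_i-\max(z_i,x^Ta_i)|.\tag{1.1}$$

This nonconvex function defines Powell's censored least absolute deviation estimator [15]. Call an observation *active* at $x$ if $x^Ta_i=\max(y_i,z_i)$, and call $x$ *degenerate* if the active vectors $a_i$ are linearly dependent. The main theorem of Womersley [20, Theorem 2] asserts that $x$ is a local minimizer exactly when a certain linear system of multipliers is solvable, whether or not $x$ is degenerate.

The following example shows that the degenerate case needs separate treatment. Take $n=3$ and ten observations. Four have $a_i=(1,\pm1,\pm1)^T$, $y_i=0$ and $z_i=-1$. Six have $a_i=\pm\frac32e_j$, $y_i=1$ and $z_i=0$. Near the origin $F(x)-F(0)\ge\frac12\|x\|_1$, yet the multipliers of [20] do not exist. Both statements are verified in § 2.

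At any point there are matrices $A$ and $B$ such that local minimality means $\rho\le1$, where $\rho$ is the least constant in $\|Bs\|_1\le\rho\|As\|_1$. Geometrically, $\rho$ is the least dilation of the zonotope generated by the rows of $A$ that contains the zonotope generated by the rows of $B$. Deciding such containment is co-NP-complete (Kulmburg and Althoff [10]; see Tian and So [18] for general piecewise affine functions). Unless P = NP, therefore, no necessary and sufficient condition can be checked in polynomial time.

The natural question is how nearly necessary a checkable sufficient condition can be. Say that a sufficient condition has *margin* $K$ if it holds whenever $\rho\le1/K$. Margin one means that it is also necessary.

Let $r$ be the rank of $A$. Womersley's conditions turn out to coincide with the containment test found later by Sadraddini and Tedrake [16], who observed that it can be conservative. Kulmburg, Schäfer and Althoff [11] bounded its margin by a constant times the square root of the number of rows of $B$. The best published factor appears to be $O(\sqrt{r/\log r})$, obtained by a randomized algorithm of Eisenbrand, Rothvoss, Russo and Skorupinski [3]. That factor is optimal if the outer body is available only through a membership oracle [3], [8].

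The main result of this paper (Theorems 2 and 3) is a sufficient condition with margin

$$C\sqrt r\,\exp\!\big(-\tfrac1{20}(\log\log r)^2\big)=\frac{C\sqrt r}{(\log r)^{(\log\log r)/20}},\qquad r\ge3,\tag{1.2}$$

where $C$ is an absolute constant and logarithms are natural. For rational data it yields a deterministic polynomial time test, which also accepts every point accepted by Womersley's conditions. The oracle bound is avoided by using the generators of both zonotopes. The constants are large, so the improvement is asymptotic and no claim is made about practical efficiency.

Section 2 introduces $\rho$ and determines the margin of Womersley's conditions up to a factor of two. Section 3 constructs the new multipliers and proves the main estimate, and § 4 shows how to compute them. Section 5 proves that no linear system of Womersley's type, even of quasipolynomial size, attains (1.2).

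Several ingredients are borrowed. Lewis weights and clipped test vectors are used in [3]. Hopkins and Tiegel [7] combine a data-dependent list of directions with spectral bounds to approximate the $2\to q$ norm. The proofs below also use Maurey's sampling argument [14], the $\pi/2$ theorem in Nesterov's form [12], and region growing in the style of Awerbuch and Peleg [1]. The new step is the family of cells in § 3, which allows many truncated vectors to be given a common support without enumerating them.

## 2. Directional derivatives and linear multipliers

Fix $x$. In the notation of [20] let

$$\begin{aligned}
\Gamma_1&=\{i:y_i>z_i,\ x^Ta_i=y_i\},&\Gamma_2&=\{i:y_i\le z_i,\ x^Ta_i=z_i\},\\
\Gamma_3&=\{i:y_i>z_i,\ x^Ta_i=z_i\},&\mathcal A&=\Gamma_1\cup\Gamma_2.
\end{aligned}$$

The remaining terms of (1.1) are affine near $x$. Let $g$ be the gradient of their sum. The directional derivative is

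$$F'(x;s)=g^Ts+\sum_{i\in\Gamma_1}|a_i^Ts|+\sum_{i\in\Gamma_2}\max(0,a_i^Ts)-\sum_{j\in\Gamma_3}\max(0,a_j^Ts).\tag{2.1}$$

Put $\kappa_i=1$ on $\Gamma_1$ and $\kappa_i=\frac12$ on $\Gamma_2$. Let $A$ have rows $p_i^T=\kappa_ia_i^T$ for $i\in\mathcal A$. Let $B$ have rows $\frac12a_j^T$ for $j\in\Gamma_3$, and one further row $\bar g^T$, where

$$\bar g=g+\tfrac12\sum_{i\in\Gamma_2}a_i-\tfrac12\sum_{j\in\Gamma_3}a_j.$$

Define $r=\operatorname{rank}A$ and

$$\begin{aligned}
\rho=\rho(A,B)&=\inf\{c\ge0:\|Bs\|_1\le c\|As\|_1\ \forall s\},\\
\rho_W&=\inf\{\|M\|_1:MA=B\}.
\end{aligned}\tag{2.2}$$

Here $\|M\|_1$ is the largest $l_1$ norm of a column of $M$, and $\inf\emptyset=\infty$.

**LEMMA 1.** *The point $x$ is a local minimizer of $F$ if and only if $\rho\le1$. It is a strict local minimizer if and only if $r=n$ and $\rho<1$.*

*Proof.* Substituting $\max(0,u)=(u+|u|)/2$ in (2.1) gives

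$$\min\{F'(x;s),F'(x;-s)\}=\|As\|_1-\|Bs\|_1.$$

Also $F(x+s)-F(x)=F'(x;s)$ for all small $s$. Both claims follow, the second by compactness of the unit sphere. □

Every ratio of two $l_1$ seminorms occurs in this way. Take $x=0$. Use the vectors of the denominator as observations with $(y_i,z_i)=(0,-1)$. Use the vectors of the numerator, with both signs, as observations with $(y_i,z_i)=(1,0)$.

Womersley's conditions ask for multipliers such that

$$g=\sum_{i\in\mathcal A}\lambda_ia_i,\qquad a_j=\sum_{i\in\mathcal A}\mu_i^{(j)}a_i\quad(j\in\Gamma_3),\tag{2.3}$$

and, for every $i\in\mathcal A$,

$$-\lambda_i+\sum_{j\in\Gamma_3}\max(0,\mu_i^{(j)})\le1,\qquad
\lambda_i+\sum_{j\in\Gamma_3}\max(0,-\mu_i^{(j)})\le2\kappa_i-1.\tag{2.4}$$

If $As=0$ and $Bs\ne0$ for some $s$, then $\rho=\rho_W=\infty$ and one of $\pm s$ is a descent direction. If $B=0$, then $\rho=\rho_W=0$. Otherwise one may delete zero rows and keep, in both matrices, only $r$ columns that are independent in $A$. This changes neither quantity in (2.2). The reduction is understood whenever the following weights are used.

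Fix positive weights $w_i$ such that

$$Q=\sum_i\frac{p_ip_i^T}{w_i},\qquad p_i^TQ^{-1}p_i\le w_i^2,\qquad\sum_iw_i\le2r.\tag{2.5}$$

The $l_1$ Lewis weights satisfy the middle relation with equality and sum to $r$. The iteration of Cohen and Peng [2, § 3], run with deterministically computed leverage scores, approximates them within a factor $1.1$ in polynomial time. Multiplying such an approximation by $3/2>1.1^3$ gives (2.5).

Write $|s|_Q=(s^TQs)^{1/2}$ and $u_i=Q^{-1}p_i/w_i$. Then (2.5) and the Cauchy–Schwarz inequality give

$$\begin{gathered}
s=\sum_i(p_i^Ts)u_i,\qquad|u_i|_Q\le1,\qquad|p_i^Ts|\le w_i|s|_Q,\\
|s|_Q\le\|As\|_1\le\sqrt{2r}\,|s|_Q.
\end{gathered}\tag{2.6}$$

**THEOREM 1.** *The system (2.3), (2.4) is solvable if and only if $\rho_W\le1$. If $\rho$ is finite then*

$$\rho\le\rho_W\le\sqrt{2r}\,\rho,$$

*and $\rho_W=\rho$ at nondegenerate points. For every $r\ge3$ there is a problem with a strict local minimizer at which $\rho_W>1$ and $\rho_W\ge\sqrt{r/2}\,\rho$.*

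*Proof.* (a) Set $\nu_i=\lambda_i+1-\kappa_i-\frac12\sum_j\mu_i^{(j)}$. Given the second equation in (2.3), the first becomes $\bar g=\sum_i\nu_ia_i$. The two inequalities (2.4) become

$$|\nu_i|+\tfrac12\sum_j|\mu_i^{(j)}|\le\kappa_i.$$

Thus the system says that $MA=B$ and $\|M\|_1\le1$, where column $i$ of $M$ has entries $\mu_i^{(j)}/(2\kappa_i)$ and $\nu_i/\kappa_i$.

(b) If $MA=B$ then $\rho\le\|M\|_1$. Equality holds when $A$ has independent rows, since $A$ is then surjective. In general the matrix with columns $Bu_i$ satisfies $MA=B$, and (2.6) gives $\|Bu_i\|_1\le\rho\|Au_i\|_1\le\sqrt{2r}\rho$.

(c) Use the construction following Lemma 1. Take as active vectors the $2^{r-1}$ elements of $\{\pm1\}^r$ with first entry $1$. Take the vectors $\pm\theta e_j$, with $\theta>0$, for $\Gamma_3$. Then

$$\|Bs\|_1=\theta\|s\|_1,\qquad\|As\|_1=2^{r-1}\,\mathbb E|\varepsilon^Ts|,$$

where $\varepsilon$ is a uniform sign vector. The last expression is convex in $s$ and invariant under permutations and sign changes. For fixed $\|s\|_1$ it is therefore least when all entries of $s$ are equal. Hence

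$$\rho=\frac{\theta r}{2^{r-1}\omega_r},\qquad\omega_r=\mathbb E|\varepsilon_1+\dots+\varepsilon_r|\ge\sqrt{r/2},$$

by Khintchine's inequality [17].

If $MA=B$, each of the $2r$ rows of $M$ belonging to $\Gamma_3$ has $l_1$ norm at least $\theta/2$, because the entries of $A$ are $\pm1$. So $\rho_W\ge\theta r/2^{r-1}=\omega_r\rho$. Choose $\theta$ with $1<\theta r/2^{r-1}<\omega_r$. □

The example in § 1 has $r=3$ and $\theta=\omega_3=3/2$. Thus $\|As\|_1\ge2\|s\|_1$, $\rho=3/4$ and $\rho_W\ge9/8$.

The gap in the necessity proof of [20] occurs when the multipliers outside a basis are reassigned after a violated inequality has been selected. Preserving (2.3) then changes the basic multipliers, and that inequality need not remain violated.

## 3. Multiplier conditions at degenerate points

Assume $0<\rho<\infty$, make the reduction of § 2, and write $b_j^T$, $j\in J$, for the rows of $B$. The conditions depend on integers $t\ge4$ and $L\ge1$. Put

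$$k=t^L,\qquad V=k^{4\cdot12^L},\tag{3.1}$$

and call $(t,L)$ *admissible* if $V^2\le r$.

Let $\gamma>0$. The first group of multipliers consists of numbers $v_j>0$ satisfying

$$\sum_jv_j\le2r,\qquad\sum_j\frac{b_jb_j^T}{v_j}\preceq\gamma^2Q,\qquad b_j^TQ^{-1}b_j\le\gamma^2v_j^2\quad(j\in J).\tag{3.2}$$

Regard $v$ as a measure on $J$, with inner product $\langle f,f'\rangle=\sum_jv_jf(j)f'(j)$ and norm $\|f\|_v$. Define

$$(\Phi s)(j)=\frac{b_j^Ts}{\gamma v_j},\qquad f_i=\Phi u_i.$$

By (3.2), (2.6) and the identity $\sum_iw_iu_iu_i^T=Q^{-1}$,

$$\|\Phi s\|_v\le|s|_Q,\qquad\|\Phi s\|_\infty\le|s|_Q,\qquad\|f_i\|_v\le1,\qquad\sum_iw_if_i(j)^2\le1.\tag{3.3}$$

Since $\|Bs\|_1=\gamma\sum_jv_j|(\Phi s)(j)|$, these multipliers alone give

$$\rho\le\sqrt{2r}\,\gamma.\tag{3.4}$$

The plan for improving (3.4) is as follows. If $\|As\|_1=1$, then $f=\Phi s$ is close to a combination of about $k$ of the functions $f_i$. Ordinary $l_1$ multipliers can certify that $f$ has small inner product with any prescribed function of small supremum norm. If the same set $\Omega$, containing all their large values, is deleted from these $k$ functions, then such certificates force $f$ to be small off $\Omega$. Listing all possible $\Omega$ would require $k$ choices of indices. Instead $\Omega$ will be assembled from cells, each specified by only $O(tL)$ choices.

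Fix a prime $P$ with $m\le P\le2m$. For each pair $(\alpha,\beta)\in\{0,\dots,P-1\}^2$ make the following construction. Put $U_i=1+((\alpha i+\beta)\bmod P)$ and

$$\begin{aligned}
D&=\{i\in\mathcal A:U_i\le\lceil Pkw_i\rceil\},\\
J_0&=\{j\in J:|f_i(j)|>k^{-2}\text{ for more than }k^6\text{ indices }i\in D\},\\
S_i&=\{j\in J\setminus J_0:|f_i(j)|>k^{-2}\}\qquad(i\in D),\\
h_i&=f_i\,1_{J\setminus(J_0\cup S_i)}\qquad(i\in D).
\end{aligned}\tag{3.5}$$

Then $\|h_i\|_\infty\le k^{-2}$ and $v(S_i)\le k^4$, and each $j$ lies in at most $k^6$ of the sets $S_i$.

Next define reflexive symmetric relations $G_0,\dots,G_L$ on $D$. For such a relation $G$, let $G(c)$ be the set of elements related to $c$, and let powers denote composition. Let $G_0$ be equality. Given $G_l$, put

$$T_l(c)=\bigcup_{i\in G_l^2(c)}S_i.$$

Let $H_l$ relate $c$ and $c'$ if either $c'\in G_l(c)$ or $v(T_l(c)\cap T_l(c'))\ge1/k$. Set $G_{l+1}=H_l^3$. Note that $G_l\subseteq H_l\subseteq G_{l+1}$, so $T_l(c)$ increases with $l$.

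A *cell* is a set

$$T_l(c)\setminus\bigcup_{a=1}^{q}T_{l_a}(c_a),\tag{3.6}$$

where $c\in D$, $c_a\in G_L(c)$, $0\le l,l_a<L$ and $0\le q\le10tL$. Let $\Sigma$ be the set of all vectors

$$\sigma=k^2h_i1_Z\in[-1,1]^J,$$

where $(\alpha,\beta)$ is arbitrary, $i\in D$, and $Z$ is either $J$ or a cell. The second group of multipliers consists of vectors $\lambda^\sigma$ satisfying

$$A^T\lambda^\sigma=B^T\sigma,\qquad\|\lambda^\sigma\|_\infty\le\gamma\qquad(\sigma\in\Sigma).\tag{3.7}$$

The first lemma bounds the size of this system.

**LEMMA 2.** *For $0\le l\le L$ and $c\in D$ one has $|G_l(c)|\le V/k^4$ and $v(T_l(c))\le V^2/k^4$. Moreover the construction lists at most $8m^4LV^{10tL}$ vectors $\sigma$.*

*Proof.* Let $\delta_l=\max_c|G_l(c)|$. Then $v(T_l(c))\le\delta_l^2k^4$. By symmetry of $G_l$, each $j$ belongs to $T_l(c')$ for at most $\delta_l^2k^6$ indices $c'$. Hence

$$\sum_{c'}v(T_l(c)\cap T_l(c'))\le\delta_l^4k^{10}.$$

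It follows that $|H_l(c)|\le\delta_l+\delta_l^4k^{11}\le\delta_l^4k^{12}$, and so

$$k^4\delta_{l+1}\le k^{40}\delta_l^{12}\le(k^4\delta_l)^{12}.$$

As $\delta_0=1$, this gives $k^4\delta_l\le V$ and proves the first two bounds.

Since $L\le k$, one has $L\delta_L+1\le V$. Thus each pair $(\alpha,\beta)$ yields at most $mLV^{10tL}$ expressions (3.6). There are at most $4m^2$ pairs and $m$ indices $i$. □

The next lemma is Maurey's argument, arranged so that the sampled indices lie in one of the sets $D$.

**LEMMA 3.** *Let $\|As\|_1=1$. There are a pair $(\alpha,\beta)$, a set $I\subseteq D$ and numbers $\zeta_i$ such that*

$$|I|\le10k,\qquad\sum_{i\in I}|\zeta_i|\le5,\qquad\Big\|\Phi s-\sum_{i\in I}\zeta_if_i\Big\|_v^2\le\frac5k,\qquad v(J_0)\le\frac{20r}k.$$

*Proof.* Choose $(\alpha,\beta)$ uniformly. The $U_i$ are then pairwise independent and uniform on $\{1,\dots,P\}$. Let $\xi_i=p_i^Ts$ and

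$$I=\{i:U_i\le\lceil Pk|\xi_i|\rceil\}.$$

By (2.6), $|\xi_i|\le w_i$, so $I\subseteq D$. The probabilities $\pi_i=\Pr(i\in I)$ satisfy

$$\min(1,k|\xi_i|)\le\pi_i\le k|\xi_i|+1/P.$$

Indices with $\xi_i=0$ are never selected. For the others put $\zeta_i=\xi_i/\pi_i$. Then $\mathbb E|I|\le2k$ and $\mathbb E\sum_{i\in I}|\zeta_i|=1$.

The vector $s'=\sum_{i\in I}\zeta_iu_i$ has mean $s$. Pairwise independence and (3.3) give

$$\mathbb E\|\Phi(s-s')\|_v^2\le\mathbb E|s-s'|_Q^2\le\sum_{\xi_i\ne0}\xi_i^2\frac{1-\pi_i}{\pi_i}\le\frac1k.$$

For fixed $j$, the indices $i$ with $|f_i(j)|>k^{-2}$ have total $w$-weight at most $k^4$, by (3.3). Since $\Pr(i\in D)\le kw_i+1/P$, the expected number of them in $D$ is at most $k^5+1$. Therefore $\Pr(j\in J_0)\le2/k$, and $\mathbb Ev(J_0)\le4r/k$.

By Markov's inequality each of the four assertions fails with probability at most $1/5$. So all four hold for some pair. □

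The following covering lemma is the central step. Its point is that $I$ may have $10t^L$ elements, although a cell involves only $O(tL)$ of them.

**LEMMA 4.** *Let $(t,L)$ be admissible, fix $(\alpha,\beta)$, and let $I\subseteq D$ have at most $10k$ elements. There are a set $\Omega\supseteq\bigcup_{i\in I}S_i$ and cells $Z_1,\dots,Z_q$, with $q\le10k$, such that*

$$v(\Omega)\le\frac rk,\qquad\sum_jv_j\Big|1_\Omega(j)-\sum_{a=1}^q1_{Z_a}(j)\Big|\le50k.\tag{3.8}$$

*Proof.* For $c\in I$ let $n_l(c)=|I\cap G_l(c)|$. Then $n_0(c)=1$ and $n_L(c)\le(10t)^L$. Hence there is a least $l<L$ with

$$n_{l+1}(c)\le10t\,n_l(c).\tag{3.9}$$

Let $I_l$ consist of the indices with this value of $l$. Choose a maximal subset $I_l^*\subseteq I_l$ for which the sets $G_l(c)$, $c\in I_l^*$, are pairwise disjoint.

If $i\in I_l$, then $G_l(i)$ meets $G_l(c)$ for some $c\in I_l^*$, and so $S_i\subseteq T_l(c)$. Thus

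$$\Omega=\bigcup_{l<L}\ \bigcup_{c\in I_l^*}T_l(c)$$

contains every $S_i$ with $i\in I$. It is a union of $q\le10k$ sets. By Lemma 2, admissibility and $k\ge4$, one has $v(\Omega)\le10V^2/k^3\le r/k$.

Next,

$$|I_l^*\cap H_l(c)|\le10t\qquad\text{for all }c\in D\text{ and }l<L.\tag{3.10}$$

To see this, let $c_1,\dots,c_p$ be the elements of the intersection, with $n_l(c_1)$ least. The sets $G_l(c_a)$ are disjoint. Each lies in $H_l^3(c_1)=G_{l+1}(c_1)$, as one sees by passing from $c_1$ to $c$ and then to $c_a$. Hence $p\,n_l(c_1)\le n_{l+1}(c_1)$, and (3.9) gives $p\le10t$.

List the $q$ sets forming $\Omega$ as $T^1,\dots,T^q$, in order of nonincreasing level $l$. Define

$$Z_a=T^a\setminus\bigcup\{T^b:b<a,\ v(T^a\cap T^b)\ge1/k\}.$$

Suppose that $T^a=T_l(c)$ and that $T^b=T_{l'}(c')$ is one of the sets removed. Then $l'\ge l$, so $T^a\subseteq T_{l'}(c)$. Consequently $c'\in H_{l'}(c)\subseteq G_L(c)$. By (3.10) at most $10t$ sets of each level are removed. Thus $Z_a$ is a cell.

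Finally, the sets $T^a\setminus\bigcup_{b<a}T^b$ partition $\Omega$. The $a$th of them differs from $Z_a$ by a set of measure at most $(a-1)/k$. The sum in (3.8) is therefore at most $q^2/(2k)\le50k$. □

These lemmas yield the main result.

**THEOREM 2.** *Let $0<\rho<\infty$ and let $(t,L)$ be admissible.*

(1) *If multipliers satisfying (3.2) and (3.7) exist, then*

$$\rho\le32\,\gamma\sqrt{r/t^L}.\tag{3.11}$$

*In particular $x$ is a local minimizer of $F$ if the right side is at most one. It is a strict local minimizer if the right side is less than one and $r=n$.*

(2) *Conversely, such multipliers exist for every $\gamma\ge2\rho$.*

*Proof.* (a) Suppose the multipliers exist. Let $\|As\|_1=1$ and $f=\Phi s$. By (2.6) and (3.3), $\|f\|_v\le1$ and $\|f\|_\infty\le1$. For $\sigma\in\Sigma$, (3.7) gives

$$|\langle f,\sigma\rangle|=\gamma^{-1}|\sigma^TBs|=\gamma^{-1}|(\lambda^\sigma)^TAs|\le1.\tag{3.12}$$

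Take $(\alpha,\beta)$, $I$ and $\zeta_i$ from Lemma 3. Take $\Omega$ and $Z_a$ from Lemma 4, and put $R=J\setminus(J_0\cup\Omega)$. For $i\in I$, the inclusion $S_i\subseteq\Omega$ gives

$$f_i1_R=h_i(1-1_\Omega)=h_i-\sum_ah_i1_{Z_a}+h_i\Big(\sum_a1_{Z_a}-1_\Omega\Big).$$

Apply (3.12) to $h_i$ and to each $h_i1_{Z_a}$. For the last term use (3.8), $\|h_i\|_\infty\le k^{-2}$ and $\|f\|_\infty\le1$. The result is

$$|\langle f,f_i1_R\rangle|\le\frac{1+10k+50k}{k^2}\le\frac{61}k.$$

Consequently

$$\|f1_R\|_v^2=\sum_{i\in I}\zeta_i\langle f,f_i1_R\rangle+\Big\langle f1_R,\ f-\sum_{i\in I}\zeta_if_i\Big\rangle\le\frac{305}k+\sqrt{\frac5k}\,\|f1_R\|_v.$$

This implies $\|f1_R\|_v\le19/\sqrt k$. Also $v(J_0\cup\Omega)\le21r/k$. The Cauchy–Schwarz inequality, applied on $J_0\cup\Omega$ and on $R$, gives

$$\frac{\|Bs\|_1}\gamma=\sum_jv_j|f(j)|\le\sqrt{\frac{21r}k}+\frac{19\sqrt{2r}}{\sqrt k}\le32\sqrt{\frac rk}.$$

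This proves (3.11). The statements about $x$ follow from Lemma 1.

(b) For a positive semidefinite matrix $G$, the $\pi/2$ theorem [12] and semidefinite duality give

$$\min\Big\{\sum_jd_j:\operatorname{Diag}(d)\succeq G\Big\}\le\frac\pi2\max_{\varepsilon\in\{\pm1\}^J}\varepsilon^TG\varepsilon.\tag{3.13}$$

Take $G=BQ^{-1}B^T$. The maximum on the right equals $\max_{|s|_Q=1}\|Bs\|_1^2$, which is at most $2r\rho^2$ by (2.6). The minimum is therefore at most $\pi r\rho^2$.

Every feasible $d$ is positive, because $B$ has no zero row. By a Schur complement it satisfies $\sum_jb_jb_j^T/d_j\preceq Q$. Whenever $\sum_jd_j\le r\gamma^2$, put

$$v_j=\frac{d_j}{\gamma^2}+\frac{b_j^TQ^{-1}b_j}{d_j}.\tag{3.14}$$

The first terms sum to at most $r$. So do the second terms, by taking a trace. The matrix inequality in (3.2) follows from $v_j\ge d_j/\gamma^2$. The last inequality in (3.2) holds because $v_j^2$ is at least the product of the two terms in (3.14). Hence (3.2) is solvable when $\gamma\ge2\rho$.

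For $\sigma\in[-1,1]^J$ and $\gamma\ge\rho$, one has $\sigma^TBs\le\gamma\|As\|_1$ for every $s$. The right side is the support function of $\{A^T\lambda:\|\lambda\|_\infty\le\gamma\}$. So $B^T\sigma$ belongs to this set, which proves (3.7). □

The two kinds of multipliers can also be combined. If Theorem 2 is applied to $B-MA$ for any matrix $M$, the triangle inequality gives $\rho\le\|M\|_1+32\gamma\sqrt{r/t^L}$. Womersley's conditions are the case $B=MA$, in which the second term is absent.

## 4. A polynomial time test

Let the data and $x$ be rational, and let $(t,L)$ be admissible. The cases $\rho=0$ and $\rho=\infty$ are recognized by linear algebra. Otherwise proceed as follows.

*Step 1.* Form the reduced matrices $A$ and $B$. Compute $\rho_W$ by linear programming, and compute rational weights satisfying (2.5).

*Step 2.* Find a rational feasible $d$ in (3.13), with $G=BQ^{-1}B^T$, whose value is at most $5/4$ times the minimum. Let $\gamma$ be the least number $2^p$, $p\in\mathbb Z$, with $r\gamma^2\ge\sum_jd_j$.

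*Step 3.* Define $v$ by (3.14) and construct $\Sigma$.

*Step 4.* Solve the linear systems (3.7). If one is infeasible, double $\gamma$ and return to Step 3.

*Step 5.* Return

$$\hat\rho=\min\big\{\rho_W,\ 32\gamma\lceil\sqrt{r/k}\,\rceil\big\},$$

and accept $x$ if $\hat\rho\le1$.

**THEOREM 3.** *Suppose that the data and $x$ are rational, that $\rho$ is finite and that $r\ge3$.*

(1) *For admissible $(t,L)$ the algorithm is deterministic, takes time polynomial in the input length and $V^{tL}$, and returns*

$$\rho\le\hat\rho\le\min\{\rho_W,\ 256\sqrt r\,t^{-L/2}\rho\}.$$

(2) *There are an absolute constant $C$ and a deterministic polynomial time algorithm which returns*

$$\rho\le\hat\rho\le\min\Big\{\rho_W,\ C\sqrt r\exp\!\big(-\tfrac1{20}(\log\log r)^2\big)\rho\Big\}.$$

*The test $\hat\rho\le1$ accepts only local minimizers, accepts every point satisfying (2.3) and (2.4), and has margin (1.2).*

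*Proof.* (a) The minimum in (3.13) lies between $\operatorname{tr}G$ and $|J|\operatorname{tr}G$. An approximately feasible $d$ becomes feasible when a small constant is added to its entries. So Step 2 takes polynomial time by the ellipsoid method [6].

It gives $\sum_jd_j\le\frac54\pi r\rho^2\le4r\rho^2$, so the initial $\gamma$ is less than $4\rho$. By (3.4) it is at least $\rho/\sqrt{2r}$. Step 4 can fail only if $\gamma<\rho$. Hence there are $O(\log r)$ repetitions, and the final $\gamma$ is less than $4\rho$. Theorems 1 and 2 give the bounds on $\hat\rho$.

The relations $G_l$ and the sets $T_l(c)$ are computed directly in polynomial time. Lemma 2 bounds the number of linear systems. Their coefficients have polynomial length, since each entry of $\sigma$ is either zero or $k^2f_i(j)$.

(b) Take $t=12^L$, so that $k=12^{L^2}$ and

$$\log V^{10tL}=40L^3\,144^L\log12.$$

For large $r$ choose the largest $L$ for which this is at most $\log r$. Then $V^{10tL}\le r$, so the pair is admissible and the running time is polynomial. Moreover

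$$L=(1+o(1))\frac{\log\log r}{2\log12},\qquad\log t^{L/2}=(1+o(1))\frac{(\log\log r)^2}{8\log12}.$$

Since $8\log12<20$, part (1) gives the claim for all $r$ above an absolute constant. For smaller $r$ return $\rho_W$, use Theorem 1 and enlarge $C$. □

Only the matrices $A$ and $B$ enter the algorithm. Theorem 3 therefore approximates, within the factor (1.2), the least dilation needed to contain one centred rational zonotope in another of dimension $r$.

Part (1) also gives a tradeoff for longer running times. Fix $L$ and $0<\epsilon\le1/(8L\cdot12^L)$, and take $t=\lfloor r^\epsilon\rfloor$ with $r$ large. The margin is $O(r^{1/2-L\epsilon/2})$, and the time is $\exp(O(r^\epsilon\log r))$ times a polynomial. The sampling bound of [3, Corollary 2.6] gives $r^{1/2-\epsilon/2+o(1)}$ in that time. The saving in the exponent is thus multiplied by $L$, which can be of order $\log(1/\epsilon)$.

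## 5. Limits of linear conditions

Fix the active vectors. After auxiliary variables are introduced for the maxima, (2.3) and (2.4) are linear jointly in the multipliers and in $B$. One might hope to repair them by adding further variables and inequalities of the same kind. The next theorem limits every such repair. Its proof adapts Fawzi's argument for the positive semidefinite cone [4, Theorem 2], which draws on Klartag and Regev [9].

**THEOREM 4.** *There is an absolute constant $c>0$ such that, for every $r$, some matrix $A$ with $r$ independent columns and $O(r)$ rows has the following property. Let $\mathcal P\subseteq\mathbb R^{r\times r}$ be the projection of a polyhedron defined by $N$ linear inequalities and any number of equations. If $K\ge1$ and*

$$\{B:\rho(A,B)\le1/K\}\subseteq\mathcal P\subseteq\{B:\rho(A,B)\le1\},$$

*then $K\ge c\sqrt r/\log^{3/2}(N+2)$.*

*Proof.* By [5] there is an $A$ with $O(r)$ rows such that $\frac12\|s\|_2\le\|As\|_1\le\|s\|_2$ for all $s$. By [19, Theorem 4.4.5] there is an absolute constant $C_0$ such that at least half of the matrices $W\in\{\pm1\}^{r\times r}$ have spectral norm at most $C_0\sqrt r$. Call this set of matrices $\mathcal W$.

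For $W\in\mathcal W$ one has $\rho(A,W)\le2C_0r$, so $W/(2C_0Kr)\in\mathcal P$. Fix a point of the polyhedron above each of these matrices.

For $\sigma,\tau\in\{\pm1\}^r$, the inequality $\sigma^TB\tau\le\sqrt r$ is valid on $\mathcal P$. By Farkas' lemma its slack is a nonnegative combination of the constant $1$ and the $N$ defining slacks. Thus

$$1_{\mathcal W}(W)\Big(1-\frac{\sigma^TW\tau}{2C_0Kr^{3/2}}\Big)=\sum_{l=0}^N\phi_l(W)\psi_l(\sigma,\tau),\tag{5.1}$$

where all factors are nonnegative and $\phi_l=0$ outside $\mathcal W$. The left side is at most $2$.

Give $W,\sigma,\tau$ independent uniform distributions. Put $\pi_l=\mathbb E\phi_l\,\mathbb E\psi_l$ and discard the terms with $\pi_l=0$. Then $\sum_l\pi_l\le1$. The densities $\phi_l/\mathbb E\phi_l$ and $\psi_l/\mathbb E\psi_l$ have maxima at least $1$, and the product of these maxima is at most $2/\pi_l$. So both densities are bounded by $e^{\eta_l}$, where $\eta_l=\log(2e/\pi_l)$.

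Let $\phi\le e^\eta$ be any density on a discrete cube, with $\eta\ge1$. Let $\chi$ be a polynomial of degree $d$, and put $q=1+\eta$. Hölder's inequality and the hypercontractive bound $\|\chi\|_q\le(q-1)^{d/2}\|\chi\|_2$ [13, Theorem 9.21] give

$$|\mathbb E\phi\chi|\le e^{\eta/q}\|\chi\|_q\le e\,\eta^{d/2}\|\chi\|_2.$$

Hence the Fourier coefficients of $\phi$ of degree $d$ have Euclidean norm at most $e\eta^{d/2}$.

Multiply (5.1) by $\sigma^TW\tau$ and take expectations. This multiplier has conditional mean zero and conditional second moment $r^2$ for each $W$. Apply the preceding estimate with $d=1$ to $\phi_l$ and with $d=2$ to $\psi_l$. One obtains

$$\frac{\sqrt r}{4C_0K}\le\sum_l\Big|\sum_{i,j}\mathbb E[\phi_lW_{ij}]\,\mathbb E[\psi_l\sigma_i\tau_j]\Big|\le e^2\sum_l\pi_l\eta_l^{3/2}.$$

The terms with $\pi_l\ge(N+1)^{-2}$ contribute $O(\log^{3/2}(N+2))$. Each remaining term is $O(\sqrt{\pi_l})=O(1/(N+1))$, so together they contribute $O(1)$. □

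A necessary and sufficient linear system of this kind therefore needs $\exp(\Omega(r^{1/3}))$ inequalities in the worst case, even with $O(r)$ observations. A system with $\exp((\log r)^{O(1)})$ inequalities improves on $\sqrt r$ by at most a power of $\log r$, and so cannot attain (1.2). The conditions of § 3 escape this bound because (3.2) is semidefinite and $\Sigma$ depends on $B$.

Whether a margin $O(r^{1/2-\epsilon})$, for some fixed $\epsilon>0$, is attainable in polynomial time is not settled here.

## References

[1] B. AWERBUCH AND D. PELEG, *Sparse partitions*, Proc. 31st IEEE Symposium on Foundations of Computer Science, 1990, pp. 503–513.

[2] M. B. COHEN AND R. PENG, *$\ell_p$ row sampling by Lewis weights*, Proc. 47th ACM Symposium on Theory of Computing, 2015; arXiv:1412.0588.

[3] F. EISENBRAND, T. ROTHVOSS, M. RUSSO AND R. SKORUPINSKI, *Optimal zonotope containment via adaptive Gaussian sampling*, arXiv:2605.04183, 2026.

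[4] H. FAWZI, *On polyhedral approximations of the positive semidefinite cone*, Math. Oper. Res., 46 (2021); arXiv:1811.09649.

[5] T. FIGIEL, J. LINDENSTRAUSS AND V. D. MILMAN, *The dimension of almost spherical sections of convex bodies*, Acta Math., 139 (1977), pp. 53–94.

[6] M. GRÖTSCHEL, L. LOVÁSZ AND A. SCHRIJVER, *Geometric Algorithms and Combinatorial Optimization*, Springer, Berlin, 1988.

[7] S. B. HOPKINS AND S. TIEGEL, *Algorithms with polynomially-improved approximation factors for the $2\to q$ norm, and applications*, arXiv:2605.25303, 2026.

[8] S. KHOT AND A. NAOR, *Linear equations modulo 2 and the $L_1$ diameter of convex bodies*, SIAM J. Comput., 38 (2008), pp. 1448–1463.

[9] B. KLARTAG AND O. REGEV, *Quantum one-way communication can be exponentially stronger than classical communication*, Proc. 43rd ACM Symposium on Theory of Computing, 2011, pp. 31–40.

[10] A. KULMBURG AND M. ALTHOFF, *On the co-NP-completeness of the zonotope containment problem*, European J. Control, 62 (2021), pp. 84–91.

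[11] A. KULMBURG, L. SCHÄFER AND M. ALTHOFF, *Approximability of the containment problem for zonotopes and ellipsotopes*, arXiv:2404.11185, 2024.

[12] YU. NESTEROV, *Semidefinite relaxation and nonconvex quadratic optimization*, Optim. Methods Softw., 9 (1998), pp. 141–160.

[13] R. O'DONNELL, *Analysis of Boolean Functions*, Cambridge University Press, 2014.

[14] G. PISIER, *Remarques sur un résultat non publié de B. Maurey*, Séminaire d'Analyse Fonctionnelle 1980–1981, École Polytechnique, Exposé 5.

[15] J. L. POWELL, *Least absolute deviations estimation for the censored regression model*, J. Econometrics, 25 (1984), pp. 303–325.

[16] S. SADRADDINI AND R. TEDRAKE, *Linear encodings for polytope containment problems*, Proc. 58th IEEE Conference on Decision and Control, 2019; arXiv:1903.05214.

[17] S. J. SZAREK, *On the best constants in the Khinchin inequality*, Studia Math., 58 (1976), pp. 197–208.

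[18] L. TIAN AND A. M.-C. SO, *Testing approximate stationarity concepts for piecewise affine functions*, arXiv:2501.03224, 2025.

[19] R. VERSHYNIN, *High-Dimensional Probability*, Cambridge University Press, 2018.

[20] R. S. WOMERSLEY, *Censored discrete linear $l_1$ approximation*, SIAM J. Sci. Statist. Comput., 7 (1986), pp. 105–122.
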